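# A Short Proof of Near-Optimal Base Station Placement in Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Hou and Efrat showed that $M$ base stations can be placed among $N$ sensors in the plane so that network lifetime is at least $(1-\varepsilon)$ times the optimum. Their algorithm solves one linear program for each $M$-tuple of $O(\frac{N}{\varepsilon^2}\ln\frac{N}{\varepsilon})$ candidate locations. This paper gives a short, self-contained proof of that result, in the same energy model with a fixed path loss index, and removes the logarithm. We draw one square grid around each sensor. Two elementary lemmas show that any location can be replaced by a grid point without noticeably increasing its distance to any sensor. The same $O(N/\varepsilon^2)$ points give a $(1-\varepsilon)$ approximation for weighted network capacity, provided that the minimum sensing rate is relaxed by the factor $1-\varepsilon$. An example shows that the earlier capacity algorithm also needs a relaxation.

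**Keywords:** Base station placement, network lifetime, network capacity, approximation algorithm, farthest-first ordering

## 1. Introduction

A sensor pays more energy for a long transmission than for a short one. The positions of the base stations therefore affect both how long a network can operate and how much data it can deliver. Once these positions are fixed, the best routing is the solution of a linear program (LP). The difficulty is to choose the positions from a continuum.

Efrat, Har-Peled and Mitchell [3] gave the first $(1-\varepsilon)$ approximation algorithm for placing one base station to maximize lifetime. Shi, Hou and Efrat [11] reduced the search to $O(\frac{N}{\varepsilon^2}\ln\frac{N}{\varepsilon})$ candidate locations, allowed $M$ base stations, and also treated weighted capacity. Their proof modifies an optimal solution in stages. It introduces link and flow "longevities", decomposes the routing into paths, and estimates the optimum within a constant factor. It then rounds four quantities in turn: an angle, an energy allocation, a link rate and a node longevity. Three further rounding claims handle capacity.

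This paper has two objectives. The first is to prove the lifetime result without any of this machinery. The second is to obtain the capacity result from the same argument.

Our approach is to move the base stations and leave the routing alone. We construct a set $\Gamma$ of $O(N/\varepsilon^2)$ points such that every location can be replaced by a point of $\Gamma$ that is almost as close to *every* sensor. Sets with this property were introduced by Shenmaier [9], whose bounds are too large to give the result of [11]. Our construction uses one uniform grid per sensor. The key step is to move a base station slightly toward its nearest sensor before rounding it to a grid.

For a fixed path loss index, we obtain the following.

- **Lifetime (Theorem 1).** Solving $|\Gamma|^M$ LPs gives a $(1-\varepsilon)$ approximation. This is the result of [11] without its logarithmic factor. The bound of [11] also treats the ratios between data rates as constants, whereas ours does not depend on them.
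- **Capacity (Theorem 2).** Solving $|\Gamma|^M$ LPs gives $(1-\varepsilon)$ times the optimal capacity, with the minimum rate $r_{\min}$ relaxed to $(1-\varepsilon)r_{\min}$. The relaxation is not stated in [11], but the algorithm given there can fail without it (Section 5.2).

Section 2 describes the model, and Section 3 constructs $\Gamma$. Sections 4 and 5 apply it to the two problems. Section 6 discusses earlier work, and Section 7 concludes. The abstract design procedure of [11] is not needed here. For completeness, the appendix proves its guarantee (Theorem 1 of [11]) in a few lines.

## 2. Network Model and Two Placement Problems

We use the model of [11]. There are $N$ sensors at points $s_1,\dots,s_N$ of the plane, and we identify each sensor with its position. Sensor $i$ has energy $e_i>0$ and generates data at rate $r_i\ge 0$. A *placement* $\mathbf p=(p_1,\dots,p_M)$ puts each base station $B_m$ at an arbitrary point $p_m$. Receiving a bit costs $\rho$, and sending a bit over distance $d$ costs
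$$c(d)=\alpha+\beta d^{\,n}.$$
Here $\alpha,\rho\ge0$, $\beta>0$, and $n\ge1$ is the path loss index.

A *routing* $f$ assigns nonnegative rates $f_{ij}$ to the links between sensors, and $f_{i,B_m}$ to the links into base stations, so that
$$r_i+\sum_{k\ne i}f_{ki}=\sum_{j\ne i}f_{ij}+\sum_{m}f_{i,B_m}\qquad(1\le i\le N).\tag{1}$$
The power drawn by sensor $i$ is
$$P_i(\mathbf p,f)=\rho\sum_{k\ne i}f_{ki}+\sum_{j\ne i}c(|s_i-s_j|)\,f_{ij}+\sum_m c(|s_i-p_m|)\,f_{i,B_m}.\tag{2}$$
The network has lifetime at least $T$ if
$$T\cdot P_i(\mathbf p,f)\le e_i\qquad(1\le i\le N).\tag{3}$$

We study two problems.

- In the *lifetime problem*, the rates $r_i$ are given. We choose $\mathbf p$ and $f$ to maximize $T$ subject to (1) and (3). The supremum is denoted by $T^*$.
- In the *capacity problem*, $T>0$ and weights $w_i\ge0$ are given. We choose $\mathbf p$, $f$ and rates $r_i\in[r_{\min},r_{\max}]$ to maximize $\sum_i w_ir_i$ subject to (1) and (3). The supremum is denoted by $W^*$.

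Throughout, $0<\varepsilon<1$. As in [11], we measure complexity by the number of LPs solved. Table I collects the notation of the construction.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\delta=\varepsilon/n$ | Permitted relative increase in a distance |
| $K=\lceil 9/\delta\rceil$ | Grid resolution |
| $R_i$ | Distance from $s_i$ to $\{s_1,\dots,s_{i-1}\}$ |
| $G_i$ | Grid centered at $s_i$ |
| $\Gamma$ | Set of candidate locations |

## 3. A Finite Search Space Based on Farthest-First Ordering

### 3.1. Basic Idea and Construction

Rounding a base station to a coarse grid may harm the sensors close to it. Suppose, however, that these sensors form a tight cluster. A step toward the cluster brings the base station closer to all of them, and this gain pays for the rounding error. The grid then has to be fine only relative to the distance to the next sensor outside the cluster. A farthest-first ordering [4] supplies all such scales with just $N-1$ grids.

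**Procedure 1. (Construction of $\Gamma$)**

1. Renumber the sensors as follows. Choose $s_1$ arbitrarily. For $i=2,\dots,N$, let $s_i$ be a remaining sensor farthest from $\{s_1,\dots,s_{i-1}\}$, and let $R_i$ be its distance from that set.
2. With $\delta=\varepsilon/n$ and $K=\lceil9/\delta\rceil$, let
$$G_i=\Big\{s_i+\frac{R_i}{K}(a,b):\ a,b\in\mathbb Z,\ |a|,|b|\le 7K\Big\}.$$
3. Output $\Gamma=\{s_1\}\cup G_2\cup\dots\cup G_N$.

The set $\Gamma$ contains every sensor. Since $K\le10n/\varepsilon$,
$$|\Gamma|\le N(14K+1)^2\le N\,(141\,n/\varepsilon)^2.\tag{4}$$
The procedure takes $O(N^2+NK^2)$ arithmetic operations, including square roots.

### 3.2. Performance Guarantee

We first show that every distance between two sensors is matched by a nearby grid of the right scale.

**Lemma 1.** *If sensors $s$ and $t$ are at distance $L>0$, then some $i\ge2$ satisfies $L/2\le R_i<2L$ and $|s_i-s|<3L/2$.*

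*Proof.* Let $k$ be the least index such that every sensor is at distance less than $L/2$ from $\{s_1,\dots,s_k\}$. By the minimality of $k$ and the farthest-first rule, $R_j\ge L/2$ for $2\le j\le k$.

Choose $s',t'\in\{s_1,\dots,s_k\}$ with $|s-s'|<L/2$ and $|t-t'|<L/2$. Then $0<|s'-t'|<2L$, and both points are at distance less than $3L/2$ from $s$. Let $s_i$ be the later of the two in the ordering. Then $L/2\le R_i\le|s'-t'|<2L$. ∎

The next lemma is the main step.

**Lemma 2.** *For every point $p$ of the plane there is a point $q\in\Gamma$ such that*
$$|x-q|\le(1+\delta)\,|x-p|\qquad\text{for every sensor }x.\tag{5}$$

*Proof.* Let $s$ be a sensor nearest to $p$, and let $d=|p-s|$. Call a sensor $x$ *near* if $|x-s|\le d/2$, and *far* otherwise. Let $L>d/2$ be the distance from $s$ to the closest far sensor, with $L=\infty$ if there is none. Every sensor satisfies $|x-p|\ge d$, so
$$|x-s|\le|x-p|-d/2\qquad\text{for near }x,\tag{6}$$
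$$L\le|x-s|\le|x-p|+d\le2|x-p|\qquad\text{for far }x.\tag{7}$$
Put $\tau=\delta L/3$. There are two cases.

*Case 1: $d\le\tau$.* Take $q=s$. Near sensors satisfy (5) by (6). For a far sensor, (7) gives $|x-s|\le|x-p|+\tau\le(1+\delta)|x-p|$.

*Case 2: $d>\tau$.* Move $p$ a distance $\tau$ toward $s$, reaching $u=(1-\lambda)p+\lambda s$, where $\lambda=\tau/d$. Apply Lemma 1 to $s$ and the closest far sensor. The resulting index $i$ satisfies
$$|u-s_i|<d+3L/2<7L/2\le7R_i .$$
Thus $u$ lies in the square spanned by $G_i$, and some $q\in G_i$ has
$$|q-u|\le\frac{R_i}{\sqrt2\,K}<\frac{\sqrt2\,\delta L}{9}<\frac{\delta L}{6}=\frac\tau2 .$$

For a near sensor, convexity of the norm and (6) give
$$|x-u|\le(1-\lambda)|x-p|+\lambda|x-s|\le|x-p|-\tau/2,$$
so $|x-q|\le|x-p|$. For a far sensor, (7) gives
$$|x-q|\le|x-p|+\tau+\tau/2=|x-p|+\delta L/2\le(1+\delta)|x-p|.\qquad∎$$

We now pass from distances to power.

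**Lemma 3.** *For every placement $\mathbf p$ there is a placement $\mathbf q\in\Gamma^M$ such that $(1-\varepsilon)P_i(\mathbf q,f)\le P_i(\mathbf p,f)$ for every routing $f$ and every sensor $i$.*

*Proof.* Replace each $p_m$ by the point $q_m$ given by Lemma 2. Each cost $c(|s_i-p_m|)$ grows by a factor of at most $(1+\varepsilon/n)^n\le e^{\varepsilon}\le1/(1-\varepsilon)$. The other terms of (2) are nonnegative and unchanged. ∎

## 4. A (1−ε) Approximation Algorithm for Network Lifetime

Fix a placement. In terms of the volumes $V_{ij}=Tf_{ij}$ and $V_{i,B_m}=Tf_{i,B_m}$, constraint (3) is linear, and so is (1) after multiplication by $T$. Maximizing $T$ is therefore an LP with $O(N^2+NM)$ variables, whose value we take to be $\infty$ if it is unbounded. The algorithm solves this LP for every placement in $\Gamma^M$ and returns the best solution.

**Theorem 1.** *For every instance of the lifetime problem of Section 2, every $M\ge1$ and every $0<\varepsilon<1$, the algorithm returns a placement and a routing with lifetime at least $(1-\varepsilon)T^*$. It solves at most $|\Gamma|^M$ LPs, where $|\Gamma|=O(n^2N/\varepsilon^2)$.*

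*Proof.* Suppose that $\mathbf p$ and $f$ achieve lifetime $T$, and take $\mathbf q$ from Lemma 3. Then
$$(1-\varepsilon)T\cdot P_i(\mathbf q,f)\le T\cdot P_i(\mathbf p,f)\le e_i\qquad(1\le i\le N),$$
so the LP for $\mathbf q$ has value at least $(1-\varepsilon)T$. Now take the supremum over $T$. The bound on $|\Gamma|$ is (4). ∎

*Remark 1.* We chose the constants to keep the proof short. For $n=4$ and $\varepsilon=0.1$, each grid has about $2.5\times10^7$ points, more per sensor than the construction of [11] needs in its examples. The improvement in the bound is asymptotic.

## 5. An Approximation Algorithm for Weighted Network Capacity

### 5.1. Algorithm Design

For a fixed placement and a fixed $T$, the capacity problem is an LP in $r$ and $f$. The algorithm replaces $T$ by $(1-\varepsilon)T$, solves this LP for every placement in $\Gamma^M$, and keeps the best solution.

**Theorem 2.** *For every feasible instance of the capacity problem, every $M\ge1$ and every $0<\varepsilon<1$, solving these $|\Gamma|^M$ LPs yields both of the following:*

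*(a) a solution with capacity at least $W^*$, rates in $[r_{\min},r_{\max}]$, and lifetime at least $(1-\varepsilon)T$;*

*(b) a solution with capacity at least $(1-\varepsilon)W^*$, rates in $[(1-\varepsilon)r_{\min},r_{\max}]$, and lifetime at least $T$.*

*When $r_{\min}=0$, solution (b) satisfies all the original constraints.*

*Proof.* Let $(\mathbf p,r,f)$ be feasible for the original problem, and take $\mathbf q$ from Lemma 3. Then $(r,f)$ is feasible for the LP at $\mathbf q$ with lifetime $(1-\varepsilon)T$, and has the same capacity. This proves (a).

For (b), multiply $r$ and $f$ in solution (a) by $1-\varepsilon$. This preserves (1) and multiplies the capacity and every $P_i$ by $1-\varepsilon$. ∎

### 5.2. An Example on the Minimum Rate

The capacity guarantee in [11] is stated with $r_i\ge r_{\min}$ enforced. Its proof (Claims 6 and 7 there) lowers the rates without restoring that bound, and the omission matters.

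Place two sensors at distance $2$, on a line that makes an angle of one radian with the horizontal axis. Let $M=1$, $T=1$, $r_{\min}=1\le r_{\max}$ and $e_1=e_2=\alpha+\beta$.

With the base station at the midpoint, direct transmission at rate $1$ is feasible. At any other position, one sensor is at distance greater than $1$ from both the base station and the other sensor. It must send at rate at least $1$, and every bit costs it more than $\alpha+\beta$, which violates (3). Hence the midpoint is the only feasible location.

Every candidate in [11] lies on a ray from a sensor whose angle is a rational multiple of $\pi$. The midpoint lies on no such ray. So, for every $\varepsilon$, all the LPs examined by that algorithm are infeasible, although the instance is feasible.

Theorem 2(b) is therefore a corrected form of the capacity result of [11]. We do not claim an algorithm for the unrelaxed problem with $r_{\min}>0$. For $r_{\min}=r_{\max}$, such an algorithm would have to solve the lifetime decision problem exactly.

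## 6. Related Work

Early work on base station placement addressed special cases. Pan et al. [8] found the optimal location of one base station under single-hop routing. Bogdanov et al. [2] proved a version with several base stations NP-complete and analyzed grid networks.

For multi-hop routing and $M=1$, the algorithm of Efrat et al. [3] has complexity $O(\frac{N}{\varepsilon^4}\ln\frac N\varepsilon)$, as reported in [11]. The model, the LPs and the scheme of enumerating candidates that we use are those of [3, 11]. Shi and Hou [10] later gave another method for one base station. They draw circles of geometrically increasing cost around each sensor and solve an LP for each cell of the arrangement. That method also works directly with link costs, but the number of cells can be quadratic in $N$.

The closest work on the geometric side is by Shenmaier [9], who calls a set with property (5) a $(1+\delta)$-*approximate centers collection*. He observes that such a set serves every objective that is stable under small relative increases in distance, and Lemma 3 is an instance of this observation. In the plane he obtains size $O(N^2\delta^{-2}\ln\frac2\delta)$ by a direct covering, and size $O(N\delta^{-4}\ln\frac2\delta)$ using well-separated pair decompositions. Neither bound implies that of [11]. Moving to the nearest input point when this is harmless, as in our Case 1, is also a step of his proof.

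Grids at scales determined by the input are familiar from approximate centroid sets [7] and approximate Voronoi diagrams [1]. The farthest-first ordering is due to Gonzalez [4]. Lemma 1 is a standard kind of consequence of it, and similar arguments underlie the linear-size proximity structures in [5, 6].

Our contribution is the step toward the nearest sensor in Case 2 of Lemma 2, used together with this ordering. It allows a single uniform grid per sensor. To our knowledge, the resulting bound $O(N/\delta^2)$ for property (5) is new.

## 7. Conclusions

Near-optimal base station placement follows from one geometric fact. A set of $O(N/\delta^2)$ points can replace the whole plane while increasing no distance to a sensor by a factor of more than $1+\delta$. Its proof needs only a farthest-first ordering and the triangle inequality. It gives the lifetime guarantee of [11] with an asymptotically smaller search space, and the capacity guarantee with the relaxation made explicit.

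## Appendix

Theorem 1 of [11] is the guarantee for an abstract design procedure. We restate it with an explicit count that also covers negative exponents. The proof is a condensed form of the argument in [11], and nothing above depends on it.

**Proposition 1.** *Let $F\ge0$ be an objective whose solutions are parametrized as $g(y)=\hat g(y_1^{b_1}\cdots y_J^{b_J})$, with fixed integers $b_k$. Let $\Lambda_k=\{a_k\gamma^h:h=0,\dots,H_k\}$, where $a_k>0$ and $\gamma>1$. Let $\varepsilon_1,\dots,\varepsilon_J>0$ have sum $\varepsilon<1$. Assume that for every $k$ and every parameter vector $y$ there is a parameter vector $y'$ with*
$$y'_j=y_j\ \ (j<k),\qquad y'_k\in\Lambda_k,\qquad F(g(y'))\ge(1-\varepsilon_k)F(g(y)).$$
*Then $g(\Lambda_1\times\dots\times\Lambda_J)$ has at most $1+\sum_k|b_k|H_k=O(\sum_k|\Lambda_k|)$ elements, and its best element is a $(1-\varepsilon)$ approximation.*

*Proof.* On $\Lambda_1\times\dots\times\Lambda_J$, the argument of $\hat g$ is a constant times $\gamma^{\sum_kb_kh_k}$. The exponent is an integer in an interval of length $\sum_k|b_k|H_k$, which gives the count.

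Starting from any $y$, apply the assumption for $k=1,\dots,J$ in turn. The final vector lies in $\Lambda_1\times\dots\times\Lambda_J$ and retains a fraction at least $\prod_k(1-\varepsilon_k)\ge1-\varepsilon$ of the objective. ∎
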